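\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal acceleration of decentralized SGD under general assumptions: a cube-root law for stochastic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A cube-root law for decentralized SGD}
\institute{}
\maketitle

\begin{abstract}
We determine, up to logarithms, the iteration complexity of strongly convex decentralized stochastic optimization in the setting of Koloskova et al.\ and of Trimbach and Rogozin. In this setting the samples are smooth, the network is random and permits local steps, and noise and heterogeneity are bounded only at the solution. The answer contains a new noise term of order $\eps^{-1/3}$. If the local functions differ but share a minimizer, then $R\ll\sqrt{L/\mu}$ averaging rounds let a node benefit from the data of $R^2$ nodes, and no more. Hence a linear speedup on $n$ nodes takes $\tilde\Theta(\min\{\sqrt n,\sqrt{L/\mu}\})$ rounds. The new rate is attained by a Catalyst shell with a purely local inner solver. The lower bound holds for all randomized algorithms, with unlimited messages and reuse of samples. For a shared minimizer we also find the complexity on rings and two-dimensional tori. When $n\le L/\mu$, the torus is as good as the complete graph.
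\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n$ nodes of a network jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x,\xi).
\end{equation}
Each $F_i(\cdot,\xi)$ is $L$-smooth and each $f_i$ is $\mu$-strongly convex. The noise $\bar\sigma$ and the heterogeneity $\bar\zeta$ are measured at the solution $x^\star$. A window of $\tau$ gossip steps shrinks the expected disagreement of the nodes by a factor $1-p$. The goal is $\mu\E\norm{\bar x-x^\star}^2\le\eps$, where $\bar x$ is the average output.

For Decentralized SGD (DSGD), Koloskova et al.\ \cite{koloskova} obtained the iteration bound
\begin{equation}\label{eq:kol}
\tilde O\left(\frac{L\tau}{\mu p}+\frac{\bar\sigma^2}{\mu n\eps}+\frac{\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{\mu p\sqrt\eps}\right).
\end{equation}
Trimbach and Rogozin \cite{trimbach} set out to accelerate it by running DSGD inside a Catalyst shell. In the bound they state, the first term of \eqref{eq:kol} is divided by $\sqrt{L/\mu}$, the second is multiplied by $\sqrt{L/\mu}$, and the third is unchanged.

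We find the best possible bound under the same assumptions. Put
\[
\kappa=\frac L\mu,\qquad D=\frac\tau p,\qquad S=\kappa^2+\frac{\bar\sigma^2}{\mu\eps},\qquad Z=\frac{\bar\zeta}{\sqrt{\mu\eps}} .
\]
Our main result, Theorem \ref{th:main}, is that the optimal number of iterations is $\tilde\Theta(\cT)$, where
\begin{equation}\label{eq:T}
\cT=\frac Sn+\min\Big\{D\sqrt\kappa,\ \ DZ\cdot 1_{\{Z>1\}}+\min\big\{S,\ D^{2/3}S^{1/3}\big\}\Big\}.
\end{equation}
Two branches of \eqref{eq:T} come from familiar strategies. Accelerated minibatch SGD costs $S/n+D\sqrt\kappa$, and if $Z\le1$ every node can work alone at cost $S$. Our main contribution is the term $D^{2/3}S^{1/3}$, both as an upper and as a lower bound. It has three consequences, which we state for $\bar\zeta=0$.
\begin{itemize}
\item Both familiar strategies can be beaten at once by a polynomial factor. The factor is $\kappa^{1/3}$ when $S=D\sqrt\kappa$ and $n\ge\kappa^{1/3}$.
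\item For large $n$, a linear speedup takes $\tilde\Theta(\min\{\sqrt n,\sqrt\kappa\})$ averaging rounds.
\item A network of degree four suffices. The two-dimensional torus has complexity $\tilde\Theta(S/n+\min\{S,\tau^{2/3}S^{1/3}\})$, in which the spectral gap does not appear.
\end{itemize}
The new method evaluates the gradient of each sample at two points, whereas DSGD uses one. It stores no samples.

Earlier work and the precise model come next. Section \ref{sec:dsgd} recalls DSGD and treats the minibatch branch. Section \ref{sec:acc} describes the new method and states the main theorems. All proofs are in Section \ref{sec:proofs}.

\subsection{Related work}

With unrestricted heterogeneity, about $\sqrt\kappa$ averaging rounds are necessary and sufficient \cite{arjevani,scaman,kovalev}. Accelerated stochastic methods with several gossip steps per update appear in \cite{rogozin,sun,kluger}. For uniformly bounded variance and spectral gap $\gamma$, Sun and Yuan \cite{sun} reach function error $\eps$ in $\tilde O(\sigma^2/(\mu n\eps)+\sqrt{\kappa/\gamma})$ steps. Woodworth et al.\ \cite{wps} left open whether minibatching can be beaten when $\bar\zeta$ is small. Patel et al.\ \cite{patel} showed that zero-respecting methods cannot beat it when $\mu=0$.

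For identical convex $f_i$ and a generic noisy oracle, the better of minibatching and working alone is optimal \cite{wbss}. Repeated access to samples helps when the data are identically distributed \cite{lee,mbprox}. Novoselov et al.\ \cite{novoselov} found the minimax rate in that setting for convex samples with no noise at the solution. These results do not cover different $f_i$ together with noise at the solution, which is where the cube root arises.

Our outer loop is a known one. It is an accelerated proximal method for a penalized consensus problem, as in \cite{hanzely,multitask}. The closest work is by Wang et al.\ \cite{multitask}. For empirical risk minimization with convex Lipschitz losses, they trade the number of rounds against the trace of a Laplacian resolvent. Related spectral quantities govern accelerated gossip \cite{berthier} and DSGD \cite{vogels,takezawa}. We obtain such a trade-off in one pass over smooth, possibly nonconvex samples, and prove that it is unavoidable even if all local minimizers coincide. Our gradient estimator combines SARAH \cite{sarah} with the forgetting factor of STORM \cite{storm}. Recursive estimators were combined with acceleration in \cite{choquette}.

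The lower bound borrows the chain of \cite{arjevani}, the random rotations and flat regions of \cite{ws16}, and the idea of a wall from \cite{bubeck}. Its new ingredient is a set of private coordinates at each node, in which the noise hides the Lagrange multipliers of the chain.

\subsection{Notation and Assumptions}

Row $i$ of $X\in\R^{n\times d}$ is the vector $x_i$ of node $i$. The average row is $\bar x$. All rows of $\bar X$ equal $\bar x$, and all rows of $X^\star$ equal $x^\star$. Matrices carry the normalized inner product $\ip XY=\frac1n\sum_i\ip{x_i}{y_i}$ and its norm. We set $\ff(X)=\frac1n\sum_if_i(x_i)$, so that $\nabla\ff(X)$ has rows $\nabla f_i(x_i)$, and $G^\star=\nabla\ff(X^\star)$. By $\hat G(X)$ we denote the estimate of $\nabla\ff(X)$ from $b$ fresh samples per node.

\begin{assumption}[Smoothness]\label{as:1}
Each $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz, and its mean is $\nabla f_i$.
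\end{assumption}
\begin{assumption}[Strong convexity]\label{as:2}
Each $f_i$ is $\mu$-strongly convex, $\mu>0$.
\end{assumption}
\begin{assumption}[Noise and heterogeneity at the solution]\label{as:3}
$\norm{G^\star}\le\bar\zeta$ and $\frac1n\sum_i\E\norm{\nabla F_i(x^\star,\xi)-\nabla f_i(x^\star)}^2\le\bar\sigma^2$.
\end{assumption}
\begin{assumption}[Expected consensus rate]\label{as:4}
The mixing matrices $W^t$ are symmetric, doubly stochastic, and independent of each other and of the samples. Their positive entries are the links at time $t$. For all $X$ and $j\ge0$,
\[
\E\norm{W^{(j+1)\tau-1}\cdots W^{j\tau}X-\bar X}^2\le(1-p)\norm{X-\bar X}^2 .
\]
\end{assumption}

In one \emph{iteration} every node draws one sample, computes, and exchanges messages with its current neighbours. Our methods use at most two gradients of the new sample and send one vector. Our lower bounds allow much more. In each iteration a node may query values and gradients of all its past sample functions at $Q$ adaptively chosen points, for any fixed $Q$. It may also use shared randomness and send arbitrary messages.

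All parameters are known. The nodes start from a point $x^0$ with $\mu\norm{x^0-x^\star}^2\le\Delta$, where $\Delta\ge\eps$. The \emph{error} of an output $X$ is $\mu\E\norm{X-X^\star}^2$, which is at least $\mu\E\norm{\bar x-x^\star}^2$. We write $\Lambda=\ln(2+S+Z^2+\Delta/\eps)$. The letters $c,c_1,C,C_0,\kappa_0$ denote positive absolute constants, with $C_0$ sufficiently large.

\section{Decentralized SGD Algorithm}\label{sec:dsgd}

DSGD performs $X_{t+1}=W^t(X_t-\eta_t\hat G(X_t))$ with $b=1$. The standard way to accelerate it is to use larger batches and several gossip steps per update \cite{rogozin,sun}.

Let $\Mix(Y)$ be the result of gossiping $Y$ over the next $\lceil p^{-1}\ln(1/\delta)\rceil$ full windows. This takes $O(D\ln(1/\delta))$ iterations and preserves the average row. By Assumption \ref{as:4}, with $A=\one\one^\top/n$,
\begin{equation}\label{eq:mix}
\E\norm{\Mix(Y)-AY}^2\le\delta\norm{Y-\bar Y}^2 .
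\end{equation}
Both accelerated methods in this paper start from $X_{-1}=X_0$ with all rows $x^0$. They take a parameter $\alpha\in(0,1/2]$ and use
\begin{equation}\label{eq:mom}
\lambda=\frac{\mu}{2\alpha^2},\qquad Y_k=X_k+\frac{1-\alpha}{1+\alpha}(X_k-X_{k-1}).
\end{equation}
The next statement is the usual minibatch bound, adapted to Assumption \ref{as:3}.

\begin{theorem}\label{th:mb}
Let Assumptions \ref{as:1}--\ref{as:4} hold. Take $\alpha=1/(2\sqrt\kappa)$, $b=\lceil C_0\alpha S/n\rceil$ and $\delta=1/(C_0(S+Z^2))$. Then the method $X_{k+1}=\Mix(Y_k-\hat G(Y_k)/\lambda)$ has error at most $C\eps$ after $C\Lambda^2(S/n+D\sqrt\kappa)$ iterations.
\end{theorem}

\section{Accelerated DSGD}\label{sec:acc}

\subsection{Catalyst shell}

Catalyst \cite{lin,kulunchakov} alternates an extrapolation such as \eqref{eq:mom} with an approximate minimization of $f(x)+\frac\lambda2\norm{x-y}^2$. In \cite{trimbach} the whole network solves this subproblem by DSGD.

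We move all communication out of the subproblem. The nodes first mix their extrapolated points into $\tilde Y_k\approx AY_k$. Node $i$ then minimizes $f_i(x)+\frac\lambda2\norm{x-\tilde y_i^k}^2$ alone. With exact solves, this converges in $\tilde O(1/\alpha)$ steps to the minimizer of
\[
\ff(X)+\tfrac\lambda2\ip X{(I-A)X}.
\]

\subsection{Catalyst application}

The local problems cannot be solved exactly, and a noisy proximal point is biased. If every solve starts afresh, momentum accumulates the bias. We therefore carry one recursive gradient estimate through all the solves. Its error changes slowly, so it acts like a fixed linear perturbation of $f_i$, and a fixed perturbation is paid for only once.

\begin{algorithm}[H]
\caption{Catalyst with local recursive gradients}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\alpha\in(0,1/2]$, batch size $b$, tolerance $\delta$. Set $V_0=\hat G(X_0)$.
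\FOR{$k=0,1,2,\ldots$}
\STATE Compute $Y_k$ by \eqref{eq:mom} and set $\tilde Y_k=\Mix(Y_k)$.
\STATE Set $V_k'=(1-\alpha)V_k+\alpha\hat G(X_k)$.
\FOR{each node $i$ in parallel}
\STATE Let $x$, $v$, $\tilde y$ be the $i$-th rows of $X_k$, $V'_k$, $\tilde Y_k$.
\STATE Repeat $\lceil b\ln(1/\delta)\rceil$ times, each time with a fresh $\xi\sim\mathcal D_i$:
\[
x^+=x-\frac{v+\lambda(x-\tilde y)}{b\lambda},\quad v\leftarrow v+\nabla F_i(x^+,\xi)-\nabla F_i(x,\xi),\quad x\leftarrow x^+ .
\]
\STATE Store $x$ and $v$ as the $i$-th rows of $X_{k+1}$ and $V_{k+1}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of Algorithm \ref{alg}}

We allow a general matrix $A$. This covers approximate averaging, a single gossip step, and no communication at all.

\begin{theorem}\label{th:alg}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Let $A$ be symmetric with $0\preceq A\preceq I$ and $A\one=\one$. Suppose that $\Mix$ uses fresh randomness and satisfies \eqref{eq:mix} with $\delta=\alpha^6/C_0$. Define
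\[
B=\mu I+\lambda(I-A),\qquad\omega=\mu\max_i(B^{-1})_{ii},\qquad b=1+\lceil C_0\alpha\omega S\rceil .
\]
If $\ip{G^\star}{B^{-1}G^\star}\le2\eps$, then Algorithm \ref{alg} satisfies
\[
\mu\E\norm{X_k-X^\star}^2\le C\big(\eps+(1-\alpha/4)^k\kappa^2\Delta/\alpha\big).
\]
\end{theorem}

Each node thus uses $\tilde O(1/\alpha+\omega S)$ samples, so $1/\omega$ is the effective number of nodes.

\begin{theorem}[Optimal complexity]\label{th:main}
Let $\cT$ be given by \eqref{eq:T}.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{as:1}--\ref{as:4}, error $C\eps$ is attained in $C\Lambda^2\cT$ iterations.
\item[(b)] Let $n\ge2$ and $\kappa\ge\kappa_0$. There is a network satisfying Assumption \ref{as:4} with the following property. Let $1\le T\le c\cT$ and let $d$ be large enough. Then for every algorithm with $T$ iterations there is an instance satisfying Assumptions \ref{as:1}--\ref{as:3} on which $\mu\E\norm{\bar x-x^\star}^2\ge c\eps$.
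\end{enumerate}
\end{theorem}

For $\bar\zeta=0$ and large $n$, we have $\cT=O(S/n)$ exactly when $S/n=\Omega(D\min\{\sqrt n,\sqrt\kappa\})$. Since one averaging round lasts $\tilde O(D)$ iterations, this is the threshold for linear speedup announced above.

\begin{theorem}[Rings and tori]\label{th:torus}
Let the nodes form a ring ($h=1$) or a square torus ($h=2$), and let neighbours communicate after every $\tau$ iterations. Let $Z\le1$ and
\[
\cT_h=\frac Sn+\min\big\{S,\ (\tau^hS)^{1/(h+1)}\big\}.
\]
Under Assumptions \ref{as:1}--\ref{as:3}, error $C\eps$ is attained in $C\Lambda^3\cT_h$ iterations. If $\kappa\ge2$, $1\le T\le c\cT_h$ and $d$ is large enough, then every algorithm with $T$ iterations has error at least $c\eps$ on some instance.
\end{theorem}

By the AM--GM inequality, $\cT_h\le2S/n+\tau n^{1/h}$. A linear speedup therefore needs only as many rounds as the diameter, up to logarithms, with no factor $\sqrt\kappa$. The same inequality shows that for $n\le\kappa$ the value $\cT_2$ agrees, up to a constant, with \eqref{eq:T} for the complete graph ($p=1$).

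\begin{remark}
The term $\kappa^2/n$ remains when $\bar\sigma=\bar\zeta=0$. So the bound of \cite{trimbach} cannot hold as stated, and \eqref{eq:kol} needs the extra hypothesis that the sample functions are convex. Even convex samples force a term $\kappa/n$ \cite{ws21}.
\end{remark}

\begin{remark}
If $\bar\sigma^2/(\mu\eps)\ge\kappa^2$, our hard instances have strongly convex sample functions and additive noise. In that range Theorems \ref{th:main} and \ref{th:torus} are also tight for convex samples. We do not determine the complexity for convex samples outside this range, or for the criterion $f(\bar x)-f(x^\star)$.
\end{remark}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Tools for the upper bounds}

In the proofs of Theorems \ref{th:mb} and \ref{th:alg} we place the origin at $x^\star$ and assume $f(x^\star)=0$. The sign $\lesssim$ hides absolute constants that do not depend on $C_0$. All second moments are finite because the gradients are Lipschitz. Assumptions \ref{as:1} and \ref{as:3} give
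\begin{equation}\label{eq:var}
\E\norm{\hat G(X)-\nabla\ff(X)}^2\le\frac{2\bar\sigma^2+2L^2\norm X^2}b\le\frac{2\mu S}b\big(\eps+\mu\norm X^2\big).
\end{equation}
We write $\norm X_A^2=\ip X{AX}$. Note that $\norm{AX}\le\norm X_A\le\norm X$.

\begin{lemma}\label{lem:mom}
Let $\varphi$ be $\mu$-strongly convex with $\min\varphi=\varphi(0)=0$, and let \eqref{eq:mom} hold. Put $P_k=(1-\alpha)X_k$, $N_k=(X_k-P_{k-1})/\alpha$,
\[
\psi_k=\E\big[\varphi(X_k)+\tfrac\mu4\norm{N_k}_A^2\big]=\E\big[\varphi(X_k)+\tfrac\lambda2\norm{X_k-P_{k-1}}_A^2\big],
\]
and $\psi_{-1}=\psi_0$. Then
\begin{gather}
\E\big[\varphi(P_k)+\tfrac\lambda2\norm{Y_k-P_k}_A^2\big]\le(1-\alpha/2)\psi_k,\label{eq:m1}\\
\mu\E\norm{Y_k}^2\lesssim\psi_k+\psi_{k-1},\qquad\lambda\E\norm{Y_{k+1}-Y_k}_A^2\lesssim\psi_{k+1}+\psi_k.\label{eq:m2}
\end{gather}
\end{lemma}
\begin{proof}
We have $Y_k-P_k=\alpha(N_k+\alpha X_k)/(1+\alpha)$. Convexity of the square gives
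\[
\tfrac\lambda2\norm{Y_k-P_k}_A^2\le\frac{\mu}{4(1+\alpha)}\big(\norm{N_k}_A^2+\alpha\norm{X_k}^2\big).
\]
Strong convexity gives $\varphi(P_k)\le(1-\alpha)\varphi(X_k)-\frac\mu2\alpha(1-\alpha)\norm{X_k}^2$. Adding the two proves \eqref{eq:m1}, since $\alpha\le1/2$. The bounds \eqref{eq:m2} follow from $\mu\norm{X_k}^2\le2\varphi(X_k)$, from \eqref{eq:m1}, and from $P_{k+1}-P_k=\alpha(N_{k+1}-X_{k+1})$. \qed
\end{proof}

Fix any horizon $K$. Let $M_k=\eps+(1-\alpha/4)^k\kappa^2\Delta/\alpha$, and for a real sequence let $[s]=\max_{0\le k\le K}s_k/M_k$. Since $M_{k+1}\ge(1-\alpha/4)M_k$, induction shows that for $\gamma\ge0$
\begin{equation}\label{eq:env}
s_{k+1}\le(1-\tfrac\alpha2)s_k+\alpha\gamma M_k\ \text{ for all }k<K
\quad\Longrightarrow\quad[s]\le\frac{|s_0|}{M_0}+4\gamma .
\end{equation}

\subsection{Proof of Theorem \ref{th:mb}}

Here $\lambda=2L$. Apply Lemma \ref{lem:mom} to the averages $\bar x_k$, with $\varphi=f$ and the Euclidean norm. Then $\psi_0\le\kappa\Delta$. Let $q_k=\mu\kappa^2\E\norm{X_k-\bar X_k}^2$. By \eqref{eq:m2},
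\[
\eps+\mu\E\norm{Y_k}^2\lesssim(1+[\psi]+[q])M_k .
\]
The average obeys $\bar x_{k+1}=\bar y_k-(\nabla f(\bar y_k)+d_k+z_k)/\lambda$, where $d_k=\frac1n\sum_i\nabla f_i(y_i^k)-\nabla f(\bar y_k)$ and $z_k$ is conditionally centred. Smoothness and \eqref{eq:var} give
\[
\E\norm{d_k}^2\lesssim\mu(q_k+q_{k-1}),\qquad\frac1L\E\norm{z_k}^2\le\frac{8\alpha}{C_0}\big(\eps+\mu\E\norm{Y_k}^2\big).
\]
Write $x^+=\bar x_{k+1}$, $y=\bar y_k$ and $P=(1-\alpha)\bar x_k$. By smoothness, convexity and Young's inequality,
\begin{align*}
f(x^+)&\le f(P)+\ip{\nabla f(y)}{x^+-P}+\tfrac L2\norm{x^+-y}^2\\
&\le f(P)+\tfrac\lambda2\norm{y-P}^2-\tfrac\lambda2\norm{x^+-P}^2+\frac{\norm{d_k+z_k}^2}{2L}-\ip{d_k+z_k}{y-P}.
\end{align*}
Take expectations. We have $\E\ip{z_k}{y-P}=0$, and $\E\norm{y-P}^2\le4\alpha^2\psi_k/\mu$ by \eqref{eq:m1}. So \eqref{eq:m1} and \eqref{eq:env} yield
\[
[\psi]\lesssim1+[q]+\sqrt{[q][\psi]}+[\psi]/C_0 .
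\]
On the other hand, \eqref{eq:mix} and the first inequality in \eqref{eq:var} give
\[
q_{k+1}\le\delta\mu\kappa^2\E\norm{Y_k-\hat G(Y_k)/\lambda}^2\lesssim\delta(S+Z^2)\big(\eps+\mu\E\norm{Y_k}^2\big).
\]
Thus $[q]\lesssim(1+[\psi]+[q])/C_0$. For large $C_0$ the two estimates imply $[\psi]+[q]\lesssim1$. The error is at most $2\psi_k+q_k\lesssim M_k$. It is $O(\eps)$ after $O(\Lambda/\alpha)$ steps, each of which takes $O(b+D\Lambda)$ iterations. \qed

\subsection{Proof of Theorem \ref{th:alg}}

Apply Lemma \ref{lem:mom} with
\[
\varphi(X)=\ff(X)-\ip{G^\star}X+\tfrac\lambda2\ip X{(I-A)X}.
\]
Then $\psi_0\le\kappa\Delta$, and it suffices to prove $[\psi]\lesssim1$. Let $\norm H_*^2=\ip H{B^{-1}H}$. Since $\varphi(X)\ge\frac12\ip X{BX}$ and $B\preceq2\lambda I$,
\begin{equation}\label{eq:dual}
|\ip HX|\le\norm H_*\sqrt{2\varphi(X)},\qquad\norm H^2\le2\lambda\norm H_*^2,\qquad\omega\ge\alpha^2 .
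\end{equation}
Define the estimation error and the residuals before and after the $k$-th local solve:
\[
E_k=V_k-\nabla\ff(X_k),\quad U_k'=V_k'+\lambda(X_k-\tilde Y_k),\quad U_{k+1}=V_{k+1}+\lambda(X_{k+1}-\tilde Y_k).
\]
Put $e_k=\E\norm{E_k}_*^2$ and $r_k=\E\norm{U'_k}^2/\lambda$. Let $\Gamma_k=\hat G(X_k)-\nabla\ff(X_k)$ be the noise in line 3 of the algorithm. By \eqref{eq:mix} and \eqref{eq:m2},
\begin{equation}\label{eq:mixerr}
\lambda\E\norm{\tilde Y_k-AY_k}^2\lesssim\delta\alpha^{-2}(\psi_k+\psi_{k-1}).
\end{equation}

\subsubsection{Inner iterations.}
Consider one local step, and let $u=v+\lambda(x-\tilde y)$. The next residual is $u^+=(1-1/b)u+g$, where $g=\nabla F_i(x^+,\xi)-\nabla F_i(x,\xi)$. Since $x^+-x=-u/(b\lambda)$, we have $\norm g\le L\norm u/(b\lambda)$, and $\E_\xi\ip gu\le0$ by convexity of $f_i$. Also $1+L^2/\lambda^2=1+4\alpha^4\kappa^2\le b$ by \eqref{eq:dual}. Therefore
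\[
\E_\xi\norm{u^+}^2\le\Big(\big(1-\tfrac1b\big)^2+\frac{L^2}{b^2\lambda^2}\Big)\norm u^2\le\big(1-\tfrac1b\big)\norm u^2 ,
\]
and so
\begin{equation}\label{eq:res}
\E\norm{U_{k+1}}^2\le\delta\lambda r_k .
\end{equation}
In the same step $v-\nabla f_i(x)$ changes by the martingale difference $g-\E_\xi g$. Summed over the solve and averaged over the nodes, the second moments of these differences are at most $\frac{L^2}{b^2\lambda^2}\cdot b\lambda r_k=2\alpha^2\mu\kappa^2r_k/b$.

\subsubsection{Estimation error.}
It follows that
\begin{equation}\label{eq:E}
E_{k+1}=(1-\alpha)E_k+\Xi_k ,
\end{equation}
where $\Xi_k$ is the sum of $\alpha\Gamma_k$ and these martingale differences. Given the history up to $\tilde Y_k$, row $i$ of $\Xi_k$ is centred and depends only on fresh samples of node $i$. The rows are thus conditionally independent, and only the diagonal of $B^{-1}$ contributes to $\E\norm{\Xi_k}_*^2$. With \eqref{eq:var},
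\[
\E\norm{\Xi_k}_*^2\le\frac\omega\mu\E\norm{\Xi_k}^2\le\frac{2\alpha^2\omega S}b(\eps+2\psi_k+r_k)\le\frac{2\alpha}{C_0}(\eps+2\psi_k+r_k).
\]
In the same way $e_0\lesssim\Delta/\alpha\le M_0$. Since $e_{k+1}=(1-\alpha)^2e_k+\E\norm{\Xi_k}_*^2$, \eqref{eq:env} gives
\begin{equation}\label{eq:e}
[e]\lesssim1+([\psi]+[r])/C_0 .
\end{equation}

\subsubsection{Warm start.}
For $k\ge1$,
\[
U_k'=U_k+\lambda(\tilde Y_{k-1}-\tilde Y_k)+\alpha\Gamma_k-\alpha E_k .
\]
Bound the first term by \eqref{eq:res} and the second by \eqref{eq:m2} and \eqref{eq:mixerr}. Bound the third by \eqref{eq:var} and $b\ge\alpha^3S$, and the fourth by \eqref{eq:dual}. The result is
\[
r_k\lesssim\delta r_{k-1}+\psi_k+\psi_{k-1}+\eps+e_k .
\]
For $k=0$ we have $\tilde Y_0=X_0$ and $U_0'=\nabla\ff(X_0)+(1-\alpha)E_0+\alpha\Gamma_0$. Hence $r_0\lesssim\kappa^2\Delta+\norm{G^\star}_*^2+e_0\lesssim M_0$. For large $C_0$ we conclude that
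\begin{equation}\label{eq:r}
[r]\lesssim1+[\psi]+[e].
\end{equation}

\subsubsection{Outer iterations.}
Let $H_k=G^\star+E_k$ and $J_k=U_{k+1}+\lambda(\tilde Y_k-AY_k)$. The definitions give
\[
\nabla\varphi(X_{k+1})=\lambda A(Y_k-X_{k+1})-H_{k+1}+J_k .
\]
By \eqref{eq:mixerr}, \eqref{eq:res} and the choice of $\delta$,
\begin{equation}\label{eq:J}
\E\norm{J_k}^2\lesssim\mu\alpha^2(r_k+\psi_k+\psi_{k-1})/C_0 .
\end{equation}
Substitute the gradient into $\varphi(X_{k+1})\le\varphi(P_k)+\ip{\nabla\varphi(X_{k+1})}{X_{k+1}-P_k}$, and use
\[
2\ip{A(Y_k-X_{k+1})}{X_{k+1}-P_k}\le\norm{Y_k-P_k}_A^2-\norm{X_{k+1}-P_k}_A^2 .
\]
With $t_k=\E\ip{H_k}{X_k}$, inequality \eqref{eq:m1} then gives
\[
\psi_{k+1}+t_{k+1}\le(1-\tfrac\alpha2)\psi_k+(1-\alpha)\E\ip{H_{k+1}}{X_k}+\E\ip{J_k}{X_{k+1}-P_k}.
\]
This is where the recursive estimate is needed. By \eqref{eq:E}, $\E\ip{H_{k+1}}{X_k}=t_k-\alpha\E\ip{E_k}{X_k}$. So $s_k=\psi_k+t_k$ satisfies
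\[
s_{k+1}\le(1-\tfrac\alpha2)s_k+\tfrac\alpha2|t_k|+\alpha|\E\ip{E_k}{X_k}|+\E\ip{J_k}{X_{k+1}-P_k}.
\]
Let $\gamma^2=[\psi]\big(1+[e]+([\psi]+[r])/C_0\big)$. By \eqref{eq:dual} and $\norm{G^\star}_*^2\le2\eps$, both $|t_k|$ and $|\E\ip{E_k}{X_k}|$ are $\lesssim\gamma M_k$. By \eqref{eq:J} and $\mu\E\norm{X_{k+1}-P_k}^2\lesssim\psi_{k+1}+\psi_k$, the last term is $\lesssim\alpha\gamma M_k$. Now \eqref{eq:env} gives $[s]\lesssim1+\gamma$, and hence $[\psi]\lesssim1+\gamma$. By Young's inequality,
\[
[\psi]\lesssim1+[e]+([\psi]+[r])/C_0 .
\]
Together with \eqref{eq:e} and \eqref{eq:r}, this yields $[\psi]+[r]\lesssim1+([\psi]+[r])/C_0$. For large $C_0$ we obtain $[\psi]\lesssim1$. \qed

\subsection{Proof of Theorem \ref{th:main}(a)}

In each use of Theorem \ref{th:alg} below, $\ln(1/\alpha)=O(\Lambda)$. So $O(\Lambda/\alpha)$ outer steps suffice, each with one call of $\Mix$ and $O(\Lambda b)$ local iterations.

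Suppose that $Z\le1$ and $S\le D$. Take $A=I$, $\Mix(Y)=Y$ and $\alpha=1/2$. Then $\omega=1$ and $\ip{G^\star}{B^{-1}G^\star}\le Z^2\eps\le\eps$. The cost is $O(\Lambda^2S)$, and $S\le D^{2/3}S^{1/3}$.

Otherwise take $A=\one\one^\top/n$ and $\alpha=\min\{1/2,\,1/Z,\,(D/S)^{1/3}\}$. Then $B^{-1}=A/\mu+(I-A)/(\mu+\lambda)$, so $\omega\le1/n+2\alpha^2$. The rows of $G^\star$ sum to zero, so $\ip{G^\star}{B^{-1}G^\star}\le\bar\zeta^2/\lambda=2\alpha^2Z^2\eps\le2\eps$. The cost is
\[
O\big(\Lambda^2(D/\alpha+\omega S)\big)=O\big(\Lambda^2(S/n+D+DZ+D^{2/3}S^{1/3})\big).
\]
Since $Z>1$ or $S>D$, the last three terms are $O(DZ\cdot1_{\{Z>1\}}+\min\{S,D^{2/3}S^{1/3}\})$. The remaining branch of \eqref{eq:T} is Theorem \ref{th:mb}. \qed

\subsection{Tools for the lower bounds}

We build instances with $\mu=1$, $x^0=0$ and $\norm{x^\star}=r$. Call such an instance \emph{admissible} if its sample functions are $\kappa$-smooth, its heterogeneity is at most $Zr$, and its noise variance at $x^\star$ is at most $(S-\kappa^2)r^2$. Replacing $F_i(x,\xi)$ by $\mu t^2F_i(x/t,\xi)$ with $t=\sqrt{\eps/\mu}/r$ then gives Assumptions \ref{as:1}--\ref{as:3} and initial error $\eps\le\Delta$. Call a point \emph{far} if its distance to the solution exceeds $r/4$. It suffices to show that the output is far with probability at least $1/4$.

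Each construction uses a \emph{core} subspace of $\R^d$ whose dimension does not depend on $d$. We let $d\to\infty$ with everything else fixed, and ``w.h.p.''\ means with probability $1-o(1)$, uniformly over algorithms. \emph{Noise of size $s$} is a vector $\xi$ drawn uniformly from $\pm s$ times an orthonormal basis of the complement of the core. W.h.p.\ the $nT$ samples $\xi_{i,t}$ are mutually orthogonal. We condition on such samples, on the network and on the seed of the algorithm.

\begin{lemma}\label{lem:noise}
Let the $f_i$ be $1$-strongly convex and $\kappa/2$-smooth, with common minimizer $x^\star$. Let $\xi$ be noise of size $s$, where $s^2\le c_1Sr^2$. Then there is an admissible instance with means $f_i$ such that $F_i(x,\xi)=f_i(x)+\ip\xi x$ at all far points.
\end{lemma}
\begin{proof}
If $S\ge2\kappa^2$, use this formula everywhere. The variance is $s^2\le(S-\kappa^2)r^2$.

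Otherwise $s\le\sqrt{2c_1}\,\kappa r$. Fix a smooth function $\chi$ that vanishes on $[0,1/8]$ and equals $1$ on $[1/4,\infty)$. Put $F_i(x,\xi)=f_i(x)+\chi(\norm{x-x^\star}/r)\ip\xi x$. There is no noise at $x^\star$. The Hessian of the added term has norm $O(s/r)$, which is at most $\kappa/2$ for small $c_1$. \qed
\end{proof}

Finally we replace $F_i(x,\xi)$ by $F_i(O^\top x,\xi)$, where $O$ is a uniformly random orthogonal matrix. The solution becomes $Ox^\star$. A lower bound on average over $O$ holds for some fixed $O$. We say that a random object is \emph{determined by} a subspace $\cV$ if it depends on $O$ only through the restriction $O|_\cV$.

\begin{lemma}\label{lem:rot}
Let $y$ be determined by $\cV$ and let $v\perp\cV$. Suppose that $\dim\cV$ and $\norm v$ are bounded as $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\norm y$ is bounded, then $\ip y{Ov}\to0$ in probability.
\item[(b)] If $\ip v{x^\star}\ge r\norm v/\sqrt2>0$, then $y$ is far w.h.p.
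\end{enumerate}
\end{lemma}
\begin{proof}
Given $O|_\cV$, the vector $Ov$ is uniform on a sphere in $(O\cV)^\perp$. Hence $\E\ip y{Ov}^2\le\E\norm y^2\norm v^2/(d-\dim\cV)$, which gives (a). For (b), points of norm above $2r$ are far. Applying (a) to $y\cdot1_{\{\norm y\le2r\}}$ and $v/\norm v$ shows that otherwise $\norm{y-Ox^\star}\ge r/\sqrt2-o(1)$ w.h.p. \qed
\end{proof}

In both arguments below we study an \emph{ideal run}, in which queries are answered by simpler functions. We show that w.h.p.\ every ideal answer equals the true one. By induction over the boundedly many queries, the true run then coincides with the ideal run.

\begin{lemma}\label{lem:stat}
Let $\kappa\ge2$. Suppose that within $T$ iterations each node can be influenced by at most $n'$ nodes, itself included, and that $n'T\le c_1S$. Then every algorithm has error at least $c\eps$ on some instance. For $n'=n$ the same holds for $\mu\E\norm{\bar x-x^\star}^2$.
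\end{lemma}
\begin{proof}
Take a unit vector $x^\star$, the functions $f_i(x)=\frac12\norm x^2-\ip{x^\star}x$, and $s^2=n'T$. Apply Lemma \ref{lem:noise}. The ideal run uses $f_i+\ip\xi\cdot$ everywhere.

In that run, any query or output of a node is determined by $\cV=\spn\{\xi-x^\star\}$, where $\xi$ ranges over at most $n'T$ samples. For $n'=n$ this is also true of $\bar x$. Let $v=x^\star+s^{-2}\sum\xi$, summed over the same samples. Then $v\perp\cV$, $\ip v{x^\star}=1$ and $\norm v^2\le2$. By Lemma \ref{lem:rot}(b), w.h.p.\ all these points are far. So the two runs coincide and the outputs are far. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(b)}

\subsubsection{Network.}
At the last step of each window, let $W^t=\one\one^\top/n$ with probability $p$, and call this an \emph{exchange}. In all other cases let $W^t=I$. Assumption \ref{as:4} holds. Put
\[
m=2\lfloor2T/D\rfloor+2 .
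\]
By Markov's inequality, with probability at least $1/2$ there are at most $m/2-1$ exchanges. We work on this event.

\subsubsection{Shared and private coordinates.}
The core is an orthogonal sum of \emph{levels} $1,\dots,m+1$. Level $k$ is spanned by a unit vector $w_k$ and by a copy of $\R^n$ orthogonal to $w_k$. Node $i$ is assigned a unit vector $\pi_i\in\R^n$, chosen later, and $\eta_{i,k}$ denotes $\pi_i$ placed in level $k$. The solution will be
\[
x^\star=\sqrt2\sum_{k=1}^mw_k,\qquad r^2=2m .
\]
Fix a node and drop the index $i$. The vectors $e_k^\pm=(w_k\pm\eta_k)/\sqrt2$ are orthonormal, and $x^\star=\sum_{k\le m}(e_k^++e_k^-)$. Define
\[
g=\sum_{k=1}^m3(2m-k)(e_k^--e_k^+)+m^{3/2}\eta_{m+1}.
\]
This vector is a combination of the $\eta_k$ alone, and $\norm g^2\le73m^3$. Define mutually orthogonal \emph{blocks}
\[
\cB_0=\spn\{e_1^-\},\quad\cB_k=\spn\{e_k^+,e_{k+1}^-\}\ \ (0<k<m),\quad\cB_m=\spn\{e_m^+,\eta_{m+1}\}.
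\]
Their sum contains $x^\star$ and $g$. Let $g^{(k)}$ and $a_k$ be the components in $\cB_k$ of $g$ and of $-x^\star-g$. Put $\theta_k=\ip{a_k}{x^\star}$. Direct computation gives
\[
\begin{array}{llll}
0<k<m:\quad&\ip{g^{(k)}}{x^\star}=-3,&\theta_k=1,&18m^2\le\norm{g^{(k)}}^2\le72m^2,\\[2pt]
k=m:&\ip{g^{(m)}}{x^\star}=-3m,\quad&\theta_m=3m-1,\quad&\norm{g^{(m)}}^2=m^3+9m^2 .
\end{array}
\]
In both cases $\norm{a_k}\le\norm{g^{(k)}}$. Hence
\begin{equation}\label{eq:a}
\norm{a_k}^2\le72m^2\theta_k,\qquad|\ip{a_k}g|\le72m^2\theta_k\qquad(1\le k\le m).
\end{equation}
Let $u_0=e_1^-$. For $k\ge1$ let $u_k$ be a unit vector of the plane $\cB_k$ orthogonal to $g$. The subspace $\cU=\spn\{u_0,\dots,u_m\}$ passes close to the solution:
\[
\dist^2(x^\star,\cU)=\sum_{k=1}^m\frac{\ip{g^{(k)}}{x^\star}^2}{\norm{g^{(k)}}^2}\le\frac{10}m .
\]

\subsubsection{Local functions.}
Put $\ell=144m^2$, $\rho=4/\sqrt m$ and $x^\circ=x^\star-\frac1\ell\sum_{k=0}^ma_k$. From \eqref{eq:a} and $\norm{x^\star+g}^2\le75m^3$ we get
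\begin{equation}\label{eq:circ}
\ip{a_k}{x^\circ}\ge\theta_k/2\quad(1\le k\le m),\qquad\dist(x^\circ,\cU)<\rho .
\end{equation}
For $\nu>0$ define the wall function
\[
\Omega(x)=\norm x^2-\sum_{k=0}^m\big(|\ip{u_k}x|-\nu\big)_+^2 .
\]
It equals $\dist^2(x,\cU)$ plus nonnegative Huber functions of the $\ip{u_k}x$. So it is convex and coercive, and it tends to $\dist^2(x,\cU)$ as $\nu\to0$. Fix $\nu\le1/4$ with $\Omega(x^\circ)\le\rho^2$. Define
\begin{gather*}
\cC=\big\{x\in\R^d:\ \Omega(x)\le\rho^2,\ \ \ip{a_k}x\le\ip{a_k}{x^\circ}\text{ for }0\le k\le m\big\},\\
\phi(x)=\tfrac12\norm x^2+\tfrac\ell2\dist^2(x,\cC).
\end{gather*}
The function $\phi$ is $1$-strongly convex and $(1+\ell)$-smooth. The point $x^\circ$ lies in $\cC$, and $x^\star-x^\circ$ is a positive combination of the normals of constraints that are active at $x^\circ$. Therefore $x^\circ$ is the projection of $x^\star$ onto $\cC$, and
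\[
\nabla\phi(x^\star)=x^\star+\textstyle\sum_ka_k=-g .
\]

Restore the index $i$, and assume $1+144m^2\le\kappa/2$. We use two instances.
\begin{description}
\item[(N)] The $\pi_i$ are orthonormal and $f_i=\phi_i+\ip{g_i}\cdot$. Every $f_i$ is then minimized at $x^\star$. We add noise of size $s=288m^2\rho\sqrt T$ by Lemma \ref{lem:noise}. This is possible if $Tm^2/S$ is below a small absolute constant.
\item[(H)] The $\pi_i$ sum to zero, $f_i=\phi_i$, and there is no noise. Then $\sum_ig_i=0$, so $x^\star$ minimizes $f$. The heterogeneity is $\norm{g_i}\le7mr$.
\end{description}

\subsubsection{One block per exchange.}
\emph{Phase $k$} is the period in which exactly $k$ exchanges have occurred. Obtain $\cC_i^k$ from $\cC_i$ by deleting all indices above $k$, both from the linear constraints and from the sum in $\Omega_i$. This set is convex. It contains the component of $x_i^\circ$ in the blocks $0,\dots,k$. Deleting terms increases $\Omega_i$, so $\cC_i^k$ lies within distance $\rho$ of $\cU_i$ and is bounded uniformly in $d$.

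In phase $k$ of the ideal run, node $i$ is answered with $\cC_i^k$ in place of $\cC_i$, and the noise in (N) is additive everywhere. Let
\[
\cV_k=\sum_{j=1}^n\sum_{l<k}\cB_{j,l}+\spn\{g_j+\xi_{j,t}:\ j\le n,\ t\le T\},
\]
where the last span is omitted in (H). The ideal sample functions of node $i$ in phase $k$ are determined by $\cV_k+\cB_{i,k}$. These subspaces, over all $i$, sum to $\cV_{k+1}$. By induction, everything that node $i$ knows in phase $k$ is determined by $\cV_k+\cB_{i,k}$.

In particular, all queries and outputs, and also $\bar x$, are determined by $\cV_{m/2}$. The vector $v=\sqrt2\sum_{m/2<k\le m}w_k$ is orthogonal to $\cV_{m/2}$, and $\ip v{x^\star}=\norm v^2=r^2/2$. By Lemma \ref{lem:rot}(b), all these points are far w.h.p. So the true noise is additive at every query. It remains to show that the deleted indices affect no answer.

Fix a query of node $i$ in phase $k$, and let $Oy$ be its projection onto $O\cC_i^k$. Then $Oy$ is bounded and determined by $\cV_k+\cB_{i,k}$. For $l>k$ put
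\[
\tilde a_{i,l}=a_{i,l}-s^{-2}\ip{a_{i,l}}{g_i}\sum_{t\le T}\xi_{i,t}\ \text{ in (N)},\qquad\tilde a_{i,l}=a_{i,l}\ \text{ in (H)}.
\]
Both $u_{i,l}$ and $\tilde a_{i,l}$ are orthogonal to $\cV_k+\cB_{i,k}$, for the following reasons.
\begin{itemize}
\item The blocks in $\cV_k$ lie in levels at most $k$. The block $\cB_{i,l}$ lies in higher levels and is orthogonal to $\cB_{i,k}$. The samples are orthogonal to the core.
\item In (N), for $j\ne i$, both vectors are orthogonal to $\xi_{j,t}$, and to $g_j$ because $\pi_j\perp\pi_i$.
\item In (N), both vectors are orthogonal to $g_i+\xi_{i,t}$ by their definitions.
\end{itemize}
By Lemma \ref{lem:rot}(a), w.h.p.\ $|\ip{u_{i,l}}y|<\nu$ and $\ip{\tilde a_{i,l}}y<\nu$ for all $l>k$.

Now we use the wall. In (N), the vector $\sum_t\xi_{i,t}$ has norm $s\sqrt T$ and is orthogonal to $\cU_i$, while $\dist(y,\cU_i)\le\rho$. By \eqref{eq:a}, \eqref{eq:circ} and $\theta_l\ge1$,
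\[
\ip{a_{i,l}}y<\nu+\frac{72m^2\theta_l\,\rho\sqrt T}s=\nu+\frac{\theta_l}4\le\frac{\theta_l}2\le\ip{a_{i,l}}{x_i^\circ}.
\]
In (H) the same conclusion is immediate. So in a neighbourhood of $y$ the deleted constraints hold and the deleted terms of $\Omega_i$ vanish. The sets $\cC_i$ and $\cC_i^k$ coincide there. By convexity, $Oy$ is also the projection of the query onto $O\cC_i$, and the ideal value and gradient are the true ones.

Thus the two runs coincide w.h.p., and $\bar x$ is far with probability at least $1/2-o(1)$.

\subsubsection{Total complexity.}
Let $T\le c\cT$. If $T\le2cS/n$, apply Lemma \ref{lem:stat} with $n'=n$. Otherwise $T$ is at most $2c$ times the second summand of \eqref{eq:T}. In particular $T\le2cD\sqrt\kappa$. Since $m\le4T/D+2$, this gives $1+144m^2\le\kappa/2$ for small $c$ and large $\kappa_0$. Moreover, one of two cases holds.

If $T\le4c\min\{S,D^{2/3}S^{1/3}\}$, then $Tm^2\le32T^3/D^2+8T=O(cS)$. So (N) is admissible for small $c$.

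If $Z>1$ and $T\le4cDZ$, then $m\le3Z$. So (H) has heterogeneity at most $21Zr$, and it is admissible for the accuracy $\eps/21^2$. This changes only the constant $c$. \qed

\subsection{Proof of Theorem \ref{th:torus}}

If $S\le\tau$, take $A=I$ as in the proof of Theorem \ref{th:main}(a). Otherwise let $A=I-\mathcal L/(4h)$, where $\mathcal L$ is the graph Laplacian. Then $0\preceq A\preceq I$, and $\Mix(Y)=AY$ takes at most $\tau$ iterations. The condition of Theorem \ref{th:alg} holds because $\ip{G^\star}{B^{-1}G^\star}\le\bar\zeta^2/\mu\le\eps$.

Let $a=n^{1/h}$ be the side length. The eigenvalues of $I-A$ are indexed by integer vectors $j\in(-a/2,a/2]^h$. They equal $\frac1h\sum_{l\le h}\sin^2(\pi j_l/a)\ge2\norm j^2/a^2$. By symmetry $B^{-1}$ has a constant diagonal, so
\[
\omega=\frac\mu n\operatorname{tr}B^{-1}\le\frac1n\sum_j\frac1{1+\norm j^2/(\alpha a)^2}.
\]
For $h=1$, comparison with an integral gives $\omega\le1/n+\pi\alpha$. For $h=2$ there are at most $8q$ indices with $\norm j_\infty=q\ge1$, so
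\[
\omega\le\frac1n+\frac8{a^2}\sum_{1\le q\le a/2}\min\Big\{q,\frac{(\alpha a)^2}q\Big\}\le\frac1n+C\alpha^2\ln\frac1\alpha .
\]
Choose $\alpha=\min\{1/2,(\tau/S)^{1/(h+1)}\}$. By Theorem \ref{th:alg} the cost is $O(\Lambda^2(\tau/\alpha+\omega S))=O(\Lambda^3\cT_h)$.

For the lower bound, each node is influenced by at most $n'=\min\{n,(2T/\tau+1)^h\}$ nodes. If $T\le c\cT_h$ with small $c$, then $n'T\le c_1S$, and Lemma \ref{lem:stat} applies. \qed

\end{document}
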